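\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\hL}{\widehat L}
\newcommand{\hth}{\widehat\theta}
\newcommand{\hw}{\widehat w}
\newcommand{\bG}{\overline\Gamma}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\title{Optimal Generalization Rates for Federated Learning\\ with Node Weights Chosen by Bilevel Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study federated learning on $K$ nodes whose weights are tuned by bilevel optimization on a small validation set. Existing guarantees for this method require the validation size $m$ to exceed either the complexity of the model class or the number of nodes. For smooth and strongly convex training losses, we show that $m$ only needs to exceed $\log K$. When the target loss is also strongly convex, we bound the excess risk in terms of both sample sizes, the number of nodes, the cap on the weights, the noise and the heterogeneity. We prove a lower bound for all estimators that matches it, with no logarithmic gap, on well-conditioned unconstrained problems whose heterogeneity exceeds the sampling error of the nodes. No covering number or error bound condition is needed. The proofs rest on a self-bounding inequality for the Gaussian width of the set of weighted minimizers.
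\end{abstract}

\section{Introduction}
In federated learning (FL), a node with little data can borrow from other nodes, but it does not know in advance which of them are useful. Huang, Lin, Street and Baek~\cite{huang} let the node answer this question with its own data: it trains on a weighted combination of the nodes and selects the weights by validation. The approach pays off when good weights are much cheaper to learn than a good model. In this paper, we determine how much cheaper they are.

Let $l(\theta;z)$ be a loss, where $z\in\mathcal Z$ is a data point and $\theta$ lies in a closed convex set $\Theta\subset\R^d$ with nonempty interior. Node $0$, the \emph{center}, has data distribution $p_0$ and wants to solve
\begin{equation}\label{eq:P}
\theta^*\in\argmin_{\theta\in\Theta}L_0(\theta),\qquad\text{where } L_k(\theta):=\E_{z\sim p_k}[l(\theta;z)].\tag{$\text{P}$}
\end{equation}
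The center holds $m$ validation points drawn from $p_0$. Each node $k\in\cK:=\{1,\dots,K\}$ holds $n$ training points drawn from $p_k$. All points are independent, and $\hL_k$ is the average loss over the points of node $k$. Given a cap $b\in[1/K,1]$, the admissible weights form the set
$$\textstyle\Delta_K^b:=\{w\in[0,b]^K:\ \sum_{k}w_k=1\}.$$
A subscript $w$ denotes a weighted average over $\cK$; for example, $\hL_w:=\sum_kw_k\hL_k$. The method of~\cite{huang} outputs $\hth(\hw)$, where
\begin{equation}\label{eq:Phat}
\hw\in\argmin_{w\in\Delta_K^b}\hL_0(\hth(w))\quad\text{s.t.}\quad\hth(w)=\argmin_{\theta\in\Theta}\hL_w(\theta).\tag{$\widehat{\text{P}}$}
\end{equation}
We measure its performance by the excess risk $\cE(\theta):=L_0(\theta)-L_0(\theta^*)$.

Our \emph{main contribution} is a sharp bound on $\cE(\hth(\hw))$. To preview it, take $\Theta=\R^d$ and treat the smoothness, the curvature, the heterogeneity and the gradient noise in each direction as constants. Let $v$ bound the norm of the gradient noise, so that $v^2$ typically grows like $d$. For $Kb\ge4$ and $n\ge\max\{m,v^2\log K\}$, the excess risk of \eqref{eq:Phat} is at most of order
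\begin{equation}\label{eq:preview}
\frac{bv^2}{n}+\min\Bigg\{1,\ \frac{v^2}{m},\ \frac{K}{m},\ \sqrt{\frac{\log\big(e+K\min\{b,m^{-1/2}\}\big)}{m}}\Bigg\},
\end{equation}
and no estimator does better in the worst case.

\section{Related Work}
Our starting point is~\cite{huang}, which builds on the analysis of weighted training in~\cite{chen}. Its Theorem~1 bounds $\cE(\hth(\hw))$ by $O(\sqrt{\nu/m}+n^{-1/4})$, where $\nu$ is the covering exponent of the loss class. Its Theorem~2 assumes identical neighbors and an error bound condition with exponent $r$, and gives $O(n^{-1/2}+G(m^{-1/(2r)}+n^{-1/(4r)}))$ for a statistical distance $G$. We keep the estimator and strengthen these results in three ways. First, we replace $\nu$ by $\log(Kb)$ and square the training term. Second, in the setting of their Theorem~2 we obtain $O(n^{-1}+Gm^{-1/r})$, as a consequence of a bound that needs no error bound condition. Third, we prove matching lower bounds.

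To our knowledge, the best earlier guarantee for \eqref{eq:Phat} whose validation term is free of the model complexity is due to Mansour et al.~\cite{mansour}. They treat $b=1$ and obtain a validation term $\tilde O(\sqrt{K/m})$ for strongly convex Lipschitz losses. They also show that $\sqrt{K/m}$ is unavoidable for general losses. With the smoothness assumed in~\cite{huang}, \eqref{eq:preview} improves this term to $\min\{K/m,\sqrt{\log(K)/m}\}$.

For $b=1$, the last two entries of \eqref{eq:preview} form the optimal rate of convex aggregation~\cite{tsybakov}, which empirical risk minimization over a convex hull attains~\cite{lecue,bellec}. That theory applies when $\hth(w)$ is linear in $w$, as in mean estimation. In general, $\hth(w)$ is nonlinear, and its range can be nonconvex and span all of $\R^d$ even for $K=2$. Our main tool, Lemma~\ref{lem:self}, reduces this case to the linear one, where we use Maurey's sampling argument as in~\cite{bellec}. The lemma exploits the contractivity of gradient steps. This property was used in~\cite{camuto,park} to bound fractal dimensions and covering numbers associated with stochastic gradient descent. We use it to bound a Gaussian width directly, which avoids the logarithmic loss of an entropy integral.

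Other rules for weighting nodes have also been analyzed. Blanchard et al.~\cite{blanchard} aggregate empirical means. Fermanian et al.~\cite{fermanian} extend that method to losses in a reproducing kernel Hilbert space and bound the excess risk by a maximum mean discrepancy. The methods in~\cite{even,tupitsa} weight stochastic gradients during training. Minimax rates under bounds on the distances between nodes are studied in~\cite{chenzheng,even,chakraborty}. These results concern other estimators and models. In our model, every node may be far from the center, and only an unknown combination of nodes is unbiased.

\section{Generalization Performance}\label{sec:upper}
We use the following assumptions. Throughout, $C$ and $c$ are positive absolute constants whose values may change between occurrences.

\begin{assumption}[Smoothness and curvature]\label{as:smooth}
(1) For every $z$, $\nabla l(\cdot;z)$ is $\ell_1$-Lipschitz on $\Theta$. Each $L_k$ is finite with $\nabla L_k=\E_{z\sim p_k}\nabla l(\cdot;z)$, and \eqref{eq:P} has a solution $\theta^*$. (2) For $k\in\cK$, $\hL_k$ is almost surely twice continuously differentiable and $\mu$-strongly convex. We write $\kappa:=\ell_1/\mu$.
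\end{assumption}

\begin{assumption}[Learnability]\label{as:learn}
There is $w^*\in\Delta_K^b$ such that $\theta^*$ minimizes $L_{w^*}$ over $\Theta$.
\end{assumption}

\begin{assumption}[Heterogeneity and noise]\label{as:noise}
There are $\Gamma\ge0$ and $0<\sigma\le v$ such that, for $k=0,\dots,K$ and $p_k$-almost every $z$,
$$\|\nabla L_k(\theta^*)-\nabla L_0(\theta^*)\|\le\Gamma,\qquad\|\nabla l(\theta^*;z)-\nabla L_k(\theta^*)\|\le v,$$
and $\E_{z\sim p_0}\exp\ip{u}{\nabla l(\theta;z)-\nabla L_0(\theta)}\le\exp(\sigma^2\|u\|^2/2)$ for all $\theta\in\Theta$ and $u\in\R^d$.
\end{assumption}

These three assumptions hold in the setting of \cite[Theorem 1]{huang} with $\sigma=\ell_0$ and $v=\Gamma=2\ell_0$, where $\ell_0$ is the Lipschitz constant of the losses (see Appendix~\ref{sec:verify}). Given $\delta\in(0,1)$, define
$$t:=\log\frac8\delta,\qquad\zeta:=v\sqrt{\frac{2(t+\log K)}{n}},\qquad\bG:=\Gamma+\zeta,\qquad R_n:=\frac{2bv^2t}{n}+\beta v\sqrt{\frac{2bt}{n}},$$
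where $\beta:=\|\nabla L_{w^*}(\theta^*)-\nabla L_0(\theta^*)\|\le\Gamma$. Note that $\beta=0$ if $\theta^*$ is interior to $\Theta$ or if $p_0=\sum_kw_k^*p_k$. The results of this section are proved in Appendix~\ref{sec:proofs}. The first one allows $L_0$ to be nonconvex.

\begin{theorem}[Bound without curvature at the center]\label{thm:slow}
Under Assumptions~\ref{as:smooth} and~\ref{as:noise}, with probability at least $1-\delta$,
\begin{equation}\label{eq:slow}
\cE(\hth(\hw))\le\min_{w\in\Delta_K^b}\cE(\hth(w))+C\frac{\kappa\sigma\bG}{\mu}\sqrt{\frac{\log(Kb)+t}{m}}.
\end{equation}
If Assumption~\ref{as:learn} also holds, the minimum can be replaced by $\kappa R_n/\mu$. If, in addition, $\|\nabla l(\theta;z)\|\le\ell_0$ almost surely for each $\theta\in\Theta$ under each of $p_0,\dots,p_K$, then with probability at least $1-\delta$,
\begin{equation}\label{eq:slowlip}
\cE(\hth(\hw))\le C\frac{\kappa\ell_0^2}{\mu}\sqrt{\frac{\log(Kb)+t}{m}}+C\frac{\ell_0^2}{\mu}\sqrt{\frac{bt}{n}}.
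\end{equation}
\end{theorem}

For comparison, the bound in \cite[Theorem 1]{huang} is of order
\begin{equation}\label{eq:old}
\sqrt{\frac{\nu+\log(1/\delta)}{m}}+\frac{\ell_0}{\sqrt\mu}\left(\frac{Kb^2(\nu+K+\log(1/\delta))}{n}\right)^{1/4}.
\end{equation}
Since $Kb\ge1$, the second term of \eqref{eq:slowlip} is at most a constant times the \emph{square} of the second term of \eqref{eq:old}. The first term of \eqref{eq:slowlip} does not involve $\nu$. The two first terms bound the same deviation of $\hL_0$ from $L_0$, so the smaller one can be used whenever the assumptions of~\cite{huang} hold.

Faster rates in $m$ require curvature at the center.

\begin{assumption}[Curvature at the center]\label{as:center}
$\hL_0$ is almost surely $\mu$-strongly convex.
\end{assumption}

This follows from Assumption~\ref{as:smooth} whenever $p_0$ is a mixture of $p_1,\dots,p_K$, and hence holds in the setting of \cite[Theorem 2]{huang} (see Appendix~\ref{sec:verify}). For $a>0$, let
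\begin{align*}
\psi_0(a)&:=\min\Bigg\{a^2,\ \frac{v^2}{m},\ \sigma a\sqrt{\frac{\log(e+Kb)}{m}}\Bigg\},\\
\psi(a)&:=\min\Bigg\{\psi_0(a),\ \frac{K\sigma^2}{m},\ \sigma a\sqrt{\frac1m\log\Big(e+\frac{K\sigma}{a\sqrt m}\Big)}\Bigg\}.
\end{align*}

\begin{theorem}[Bound with curvature at the center]\label{thm:fast}
Under Assumptions~\ref{as:smooth}--\ref{as:center}, with probability at least $1-\delta$,
\begin{equation}\label{eq:fast0}
\cE(\hth(\hw))\le\frac{C\kappa^3}{\mu}\big(R_n+t\,\psi_0(\bG)\big).
\end{equation}
If $\Theta$ also contains the ball of radius $\bG/\ell_1$ around $\theta^*$, then with probability at least $1-\delta$,
\begin{equation}\label{eq:fast}
\cE(\hth(\hw))\le\frac{C\kappa^3t}{\mu}\Big(\frac{bv^2}{n}+\psi(\bG)\Big).
\end{equation}
\end{theorem}

The term $bv^2/n$ is the cost of training when $w^*$ is known. The entries $a^2$ and $v^2/m$ of $\psi_0$ correspond to the familiar guarantees for equally weighted FL and for local training under strong convexity. The other three entries show when \eqref{eq:Phat} improves on both. For instance, let $\sigma,\Gamma,\mu,\kappa$ be of order one, $v^2\asymp d$ and $n\gg d\log K$. Then the excess risk is small once $m\gg\log(e+Kb)$, even if $m$ is far below both $d$ and $K$. The estimator uses no knowledge of $\sigma$, $v$ or $\Gamma$.

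We next turn to identical neighbors. As in~\cite{huang}, let $G:=\sup_{\theta\in\Theta}(\sum_k(L_k(\theta)-L_0(\theta))^2)^{1/2}$ and $F(w):=L_0(\theta(w))$, where $\theta(w)$ minimizes $L_w$ over $\Theta$.

\begin{corollary}\label{cor:identical}
Let Assumptions~\ref{as:smooth} and~\ref{as:noise} hold with $G<\infty$, and let $p_k=p_0$ for all $k$ in a set $\cJ\subset\cK$ with $b|\cJ|\ge1$. Then, with probability at least $1-\delta$,
\begin{equation}\label{eq:cor1}
\cE(\hth(\hw))\le C\kappa^3\left(\frac{v^2(t+\log K)}{\mu n}+\min\Big\{\sqrt b\,G,\ \frac{t\,\psi_0(\bG)}{\mu}\Big\}\right).
\end{equation}
Let $\cW^*$ be the set of weights in $\Delta_K^b$ supported on $\cJ$. If the error bound condition $\mathrm{Dist}(w,\cW^*)\le C_r(F(w)-\min F)^{1/r}$ holds on $\Delta_K^b$ for some $r\ge1$, then the minimum in \eqref{eq:cor1} can be replaced by $2C_rG\,(tv^2/(\mu m))^{1/r}$.
\end{corollary}

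Keeping only $n$, $m$ and $G$, the rate of \cite[Corollary 1]{huang} therefore improves from
$$O\big(n^{-1/2}+Gm^{-1/(2r)}+Gn^{-1/(4r)}\big)\qquad\text{to}\qquad O\big(n^{-1}+Gm^{-1/r}\big).$$
Without the error bound condition, \eqref{eq:cor1} gives $O(n^{-1}+\min\{G,m^{-1}\})$.

\section{Minimax Lower Bounds}
In this section, an estimator is any possibly randomized rule that knows $\Theta$, $l$ and all the constants, sees the data of all nodes, and returns $\tilde\theta\in\Theta$. The proof of the next theorem is in Appendix~\ref{sec:lowerproof}.

\begin{theorem}[Lower bounds for all estimators]\label{thm:lower}
Fix $\mu,\Gamma>0$, $0<\sigma\le v$, $m\le n$, and $K$ and $b\le1$ with $Kb\ge4$. For every estimator and each statement below, there is an instance with $\kappa=1$ and $d\le v^2/\sigma^2$, satisfying Assumptions~\ref{as:smooth}--\ref{as:noise}, on which the displayed inequality holds with probability at least $1/4$.
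\begin{enumerate}
\item The instance has $\Theta=\R^d$ and satisfies Assumption~\ref{as:center}, and
$$\cE(\tilde\theta)\ge\frac c\mu\Big(\frac{v^2}{Kn}+\min\Big\{\Gamma^2,\frac{bv^2}{n}\Big\}+\psi(\Gamma)\Big).$$
\item Provided that $\sigma^2\log_2(Kb)\le\min\{v^2,m\Gamma^2\}$, the instance has $\min_w\cE(\hth(w))=0$, and
$$\cE(\tilde\theta)\ge c\frac{\sigma\Gamma}{\mu}\sqrt{\frac{\log(Kb)}{m}}.$$
\item Given $G_0>0$, the instance has at least $1/b$ nodes with $p_k=p_0$ and has $G\le G_0$, and
$$\cE(\tilde\theta)\ge c\Big(\frac{v^2}{\mu Kn}+\min\Big\{\frac{G_0}{\sqrt K},\frac{\Gamma^2}{\mu},\frac{\sigma^2}{\mu m}\Big\}\Big).$$
\end{enumerate}
\end{theorem}

Fix $\delta<1/4$ and a bound on $\kappa$, and suppose $n\Gamma^2\ge v^2\log K$. Then $bv^2/n\le\Gamma^2$ and $\Gamma\le\bG\le C\Gamma$. Since $\psi(\lambda a)\le\lambda^2\psi(a)$ for $\lambda\ge1$, \eqref{eq:fast} and the first statement agree up to a constant. Hence
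$$\frac1\mu\Big(\frac{bv^2}{n}+\psi(\Gamma)\Big)$$
is the minimax rate for unconstrained problems, jointly in $m,n,K,b,\Gamma,\sigma,v$ and $\mu$, and \eqref{eq:Phat} attains it. If instead $n\Gamma^2<v^2\log K$, our upper bound is $O(v^2\log(K)/(\mu n))$, which we have shown to be tight only for bounded $K$. The second statement shows that the validation term of Theorem~\ref{thm:slow} cannot be improved without Assumption~\ref{as:center}. The third shows that \eqref{eq:cor1} is optimal in $n$, $m$ and $G$.

\section{Conclusion}
We showed that choosing node weights by validation has the statistical cost of convex aggregation, although the model depends nonlinearly on the weights. In the regime identified above, the bilevel estimator is minimax optimal. As in~\cite{huang}, the guarantees concern a global solution of \eqref{eq:Phat}. We have not determined the best dependence on $\kappa$, nor the best dependence on $K$ when the heterogeneity is below the sampling error or identical neighbors are known to exist.

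\appendix
\section{Settings Satisfying Our Assumptions}\label{sec:verify}
Assumptions~\ref{as:smooth} and~\ref{as:learn} are contained in Assumptions 1 and 2 of~\cite{huang}. That paper also takes $\hL_k$ to be $\ell_0$-Lipschitz. It states this for $k\in\cK$ and uses it for $k=0$ in its proofs, so we read it as including $k=0$.

Suppose the average of finitely many i.i.d.\ copies of a random vector $X$ lies almost surely in a closed set. Then so does $X$. Otherwise, some open ball outside the set has positive mass, and with positive probability all the copies, and hence their average, fall in that ball.

Applied to $X=\nabla l(\theta;z)$, this shows that the Lipschitz condition gives $\|\nabla l(\theta;z)\|\le\ell_0$ almost surely for each $\theta$. Assumption~\ref{as:noise} follows with $v=\Gamma=2\ell_0$ and, by Hoeffding's lemma, $\sigma=\ell_0$.

Next, take $X=\ip{\nabla l(\theta;z)-\nabla l(\theta';z)}{\theta-\theta'}$ and the closed set $[\mu\|\theta-\theta'\|^2,\infty)$, for a countable dense set of pairs $(\theta,\theta')$. By continuity, Assumption~\ref{as:smooth} implies that $l(\cdot;z)$ is $\mu$-strongly convex for $p_k$-almost every $z$ and every $k\in\cK$. Thus Assumption~\ref{as:center} holds if $p_0$ is a mixture of $p_1,\dots,p_K$.

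\section{Technical Lemmas}
The Gaussian width of a nonempty bounded set $S\subset\R^d$ is $\omega(S):=\E\sup_{y\in S}\ip{g}{y}$, where $g\sim N(0,I_d)$. It is finite and invariant under translation. We use four standard facts.
\begin{itemize}
\item[(F1)] If $\phi:S\to\R^d$ is $a$-Lipschitz, then $\omega(\phi(S))\le a\,\omega(S)$. This follows from the Sudakov--Fernique inequality \cite[Theorem 7.2.11]{vershynin}.
\item[(F2)] If $f:\R^d\to\R$ is $a$-Lipschitz, then $\E e^{\lambda(f(g)-\E f(g))}\le e^{\lambda^2a^2/2}$ for all $\lambda$ \cite[Theorem 5.5]{blm}.
\item[(F3)] Let $(X_y)_{y\in S}$ have continuous paths and satisfy $\E e^{\lambda(X_y-X_{y'})}\le e^{\lambda^2\tau^2\|y-y'\|^2/2}$ for all $\lambda,y,y'$. For $u\ge1$, with probability at least $1-e^{-u}$,
$$\sup_{y,y'\in S}|X_y-X_{y'}|\le C\tau\big(\omega(S)+\sqrt u\,\mathrm{diam}(S)\big).$$
This is generic chaining combined with Talagrand's majorizing measure theorem \cite[Theorems 8.5.5 and 8.6.1]{vershynin}.
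\item[(F4)] If $X_i$ are independent centered vectors with $\|X_i\|\le a_i$, then $\|\sum_iX_i\|\le(2u\sum_ia_i^2)^{1/2}$ with probability at least $1-2e^{-u}$ \cite[Theorem 3.5]{pinelis}.
\end{itemize}

Assumptions~\ref{as:smooth} and~\ref{as:noise} are in force in this section and the next. Define
\begin{gather*}
\xi_k:=\nabla\hL_k(\theta^*)-\nabla L_k(\theta^*),\qquad h_k:=\nabla\hL_k(\theta^*)-\nabla L_0(\theta^*),\qquad\tau:=\sigma/\sqrt m,\\
A(\theta):=\ip{\nabla L_0(\theta^*)}{\theta-\theta^*},\qquad Q(\theta):=A(\theta)+\mu\|\theta-\theta^*\|^2.
\end{gather*}
The optimality of $\theta^*$ gives $A\ge0$ on $\Theta$. Smoothness then gives
\begin{equation}\label{eq:EQ}
\cE(\theta)\le A(\theta)+\tfrac{\ell_1}{2}\|\theta-\theta^*\|^2\le\kappa Q(\theta).
\end{equation}
We also define
$$T:=\{\hth(w):w\in\Delta_K^b\},\qquad T_\rho:=\{\theta\in T:\|\theta-\theta^*\|\le\rho\},\qquad V_\rho:=\{h_w:w\in\Delta_K^b,\ \hth(w)\in T_\rho\}.$$
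These sets depend on the training data only.

Let $\Omega$ be the event that $\max_{k\in\cK}\|\xi_k\|\le\zeta$ and, when Assumption~\ref{as:learn} is made, that $\|\xi_{w^*}\|\le v\sqrt{2bt/n}$. By (F4), a union bound and $\|w^*\|^2\le b$, we have $\mathbb P(\Omega)\ge1-4e^{-t}=1-\delta/2$. On $\Omega$, $\|h_k\|\le\bG$ for all $k\in\cK$.

\begin{lemma}\label{lem:inner}
For every $w\in\Delta_K^b$,
\begin{equation}\label{eq:vi}
\ip{\nabla\hL_w(\theta^*)}{\hth(w)-\theta^*}\le-\mu\|\hth(w)-\theta^*\|^2.
\end{equation}
On $\Omega$, every $\theta\in T$ satisfies $\|\theta-\theta^*\|\le\bG/\mu$ and $Q(\theta)\le\bG^2/\mu$. Under Assumption~\ref{as:learn}, we also have $\|\hth(w^*)-\theta^*\|\le\|\xi_{w^*}\|/\mu$ and $Q(\hth(w^*))\le R_n/\mu$ on $\Omega$.
\end{lemma}
\begin{proof}
Let $\theta=\hth(w)$. Optimality gives $\ip{\nabla\hL_w(\theta)}{\theta-\theta^*}\le0$, and strong convexity then gives \eqref{eq:vi}. Since $\nabla\hL_w(\theta^*)=\nabla L_0(\theta^*)+h_w$,
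$$\mu\|\theta-\theta^*\|^2\le Q(\theta)\le\|h_w\|\,\|\theta-\theta^*\|,$$
which proves the claims about $T$. For $w=w^*$, we have $\ip{\nabla L_{w^*}(\theta^*)}{\theta-\theta^*}\ge0$, so \eqref{eq:vi} gives $\|\theta-\theta^*\|\le\|\xi_{w^*}\|/\mu$. The last claim follows from the display and $\|h_{w^*}\|\le\beta+\|\xi_{w^*}\|$.
\end{proof}

\begin{lemma}\label{lem:max}
Let $Y_1,\dots,Y_K$ be random variables, possibly dependent, with $\E e^{\lambda Y_k}\le e^{\lambda^2a^2/2}$ for all $\lambda>0$. Then $\E\max_{w\in\Delta_K^b}\sum_kw_kY_k\le a\sqrt{2\log(Kb)}$.
\end{lemma}
\begin{proof}
By convexity, $\exp(\lambda\sum_kw_kY_k)\le\sum_kw_ke^{\lambda Y_k}\le b\sum_ke^{\lambda Y_k}$. By Jensen's inequality, the expected maximum is at most $\log(Kb)/\lambda+\lambda a^2/2$. Take the infimum over $\lambda>0$.
\end{proof}

The next lemma is the key step. Each point of $T_\rho$ is a fixed point of a projected average of $K$ contractions, so the width of $T_\rho$ can be bounded in terms of a fraction of itself.

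\begin{lemma}[Self-bounding inequality]\label{lem:self}
Whenever $T_\rho$ is nonempty,
$$\omega(T_\rho)\le\frac{\omega(V_\rho)}{\mu}+\frac{\kappa-1}{2}\,\rho\sqrt{2\log(Kb)}.$$
\end{lemma}
\begin{proof}
Let $\eta=2/(\mu+\ell_1)$ and $\chi=1-\eta\mu=(\kappa-1)/(\kappa+1)$. For $k\in\cK$, define
$$\Phi_k(\theta):=\theta-\theta^*-\eta\big(\nabla\hL_k(\theta)-\nabla\hL_k(\theta^*)\big).$$
Since $\mu I\preceq\nabla^2\hL_k\preceq\ell_1I$, the Jacobian of $\Phi_k$ has norm at most $\chi$. Thus $\Phi_k$ is $\chi$-Lipschitz on the convex set $\Theta$. As $\Phi_k(\theta^*)=0$, we have $\|\Phi_k\|\le\chi\rho$ on $T_\rho$.

Let $\Pi$ be the projection onto $\Theta$ and $y_0=\theta^*-\eta\nabla L_0(\theta^*)$. If $\theta=\hth(w)\in T_\rho$, the optimality of $\theta$ gives
$$\theta=\Pi\big(\theta-\eta\nabla\hL_w(\theta)\big)=\Pi\Big(y_0-\eta h_w+\sum_kw_k\Phi_k(\theta)\Big).$$
Hence $T_\rho\subset\Pi(y_0-\eta V_\rho+U)$, where $U:=\{\sum_kw_k\Phi_k(\theta):w\in\Delta_K^b,\ \theta\in T_\rho\}$. Because $\Pi$ is $1$-Lipschitz, (F1) and the symmetry of $g$ give
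$$\omega(T_\rho)\le\eta\,\omega(V_\rho)+\omega(U).$$

Let $Y_k:=\sup_{\theta\in T_\rho}\ip{g}{\Phi_k(\theta)}$. By (F1), $\E Y_k\le\chi\,\omega(T_\rho)$. Moreover, $Y_k$ is a $\chi\rho$-Lipschitz function of $g$. By (F2), Lemma~\ref{lem:max} applies to the variables $Y_k-\E Y_k$, and
$$\omega(U)\le\E\max_{w\in\Delta_K^b}\sum_kw_kY_k\le\chi\,\omega(T_\rho)+\chi\rho\sqrt{2\log(Kb)}.$$
Combine the last two displays and subtract the finite quantity $\chi\,\omega(T_\rho)$. The claim follows because $\eta/(1-\chi)=1/\mu$ and $\chi/(1-\chi)=(\kappa-1)/2$.
\end{proof}

The set $V_\rho$ lies in a convex hull, so its width can be bounded by known arguments. The last bound below is a version of the estimate in~\cite{bellec}, and we include a proof for completeness.

\begin{lemma}\label{lem:hull}
On $\Omega$, if $T_\rho$ is nonempty, then $\omega(V_\rho)\le\bG\sqrt{2\log(Kb)}$. If $\Theta$ also contains the ball of radius $\bG/\ell_1$ around $\theta^*$, then for every $s\in\{1,\dots,K\}$,
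$$\omega(V_\rho)\le\ell_1\rho\sqrt K\qquad\text{and}\qquad\omega(V_\rho)\le\big(\ell_1\rho\sqrt s+\bG\big)\sqrt{2\log(2eK/s)}.$$
\end{lemma}
\begin{proof}
The first claim is Lemma~\ref{lem:max} with $Y_k=\ip{g}{h_k}$.

Under the ball condition, $\nabla L_0(\theta^*)=0$, so $h_w=\nabla\hL_w(\theta^*)$. We claim that $\|h_w\|\le\ell_1\rho$ whenever $\hth(w)\in T_\rho$. If $\rho\ge\bG/\ell_1$, this follows from $\|h_w\|\le\bG$. Otherwise, $\hth(w)$ is interior to $\Theta$, so $\nabla\hL_w(\hth(w))=0$ and the claim follows from smoothness. Since $V_\rho$ spans at most $K$ dimensions, $\omega(V_\rho)\le\ell_1\rho\sqrt K$.

For the last bound, let $\mathcal M$ be the set of averages of $s$ of the vectors $h_1,\dots,h_K$, with repetition allowed. Let $M(g)$ be the maximum of $0$ and the numbers $\ip{g}{y}/\|y\|$ for $y\in\mathcal M\setminus\{0\}$. As $|\mathcal M|+1\le\binom{K+s}{s}\le(2eK/s)^s$, we have $\E M(g)\le\sqrt{2s\log(2eK/s)}$. Given $h_w\in V_\rho$, let $\tilde h\in\mathcal M$ be the average of $s$ independent draws that equal $h_k$ with probability $w_k$. Then $\E\tilde h=h_w$ and $\E\|\tilde h\|\le\ell_1\rho+\bG/\sqrt s$. For each fixed $g$,
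$$\ip{g}{h_w}=\E_{\tilde h}\ip{g}{\tilde h}\le(\ell_1\rho+\bG/\sqrt s)\,M(g).$$
Take the supremum over $V_\rho$ and then the expectation over $g$.
\end{proof}

The final lemma converts local width bounds into a bound on
$$Z:=\sup_{\theta\in T}\Big\{|\ip{\xi_0}{\theta-\theta^*}|-\frac\mu4\|\theta-\theta^*\|^2\Big\}.$$

\begin{lemma}\label{lem:peel}
Fix the training data. Suppose $\alpha,\gamma\ge0$ satisfy $\omega(T_\rho)\le\alpha+\gamma\rho$ whenever $T_\rho$ is nonempty. With probability at least $1-e^{-t}$ over the validation data,
$$Z\le C\Big(\tau\alpha+\frac{\tau^2}{\mu}(\gamma^2+t)\Big).$$
\end{lemma}
\begin{proof}
Let $\rho_j=2^j\tau/\mu$ for $j\ge0$. If $T_{\rho_j}$ is nonempty, the set $T_{\rho_j}\cup\{\theta^*\}$ has diameter at most $2\rho_j$ and width at most $\omega(T_{\rho_j})+\rho_j$. By Assumption~\ref{as:noise}, (F3) applies to the process $\ip{\xi_0}{\cdot}$ on this set. Use it with $u=t+j+1$ and take a union bound. With probability at least $1-e^{-t}$, for all $j$ and all $\theta\in T_{\rho_j}$,
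$$|\ip{\xi_0}{\theta-\theta^*}|\le C\tau\alpha+C\tau\rho_j(\gamma+\sqrt t+\sqrt j).$$
Given $\theta\in T$, take the smallest $j$ with $\theta\in T_{\rho_j}$. Then $\|\theta-\theta^*\|^2\ge(\rho_j^2-\rho_0^2)/4$, so
$$Z\le C\tau\alpha+\frac{\tau^2}{\mu}\sup_{j\ge0}\left\{\Big[C(\gamma+\sqrt t)2^j-\frac{4^j}{32}\Big]+\Big[C\sqrt j\,2^j-\frac{4^j}{32}\Big]+\frac1{16}\right\}.$$
The first bracket is at most $8C^2(\gamma+\sqrt t)^2$, and the second is bounded by an absolute constant. The claim follows since $t\ge1$.
\end{proof}

\section{Proofs of Main Theorems and Corollary}\label{sec:proofs}
In all three proofs, we condition on training data in $\Omega$. It then suffices to prove each bound with probability at least $1-\delta/2$ over the validation data.

\begin{proof}[Proof of Theorem~\ref{thm:slow}]
By Lemma~\ref{lem:inner}, $T=T_\rho$ for $\rho=\bG/\mu$. Hence $\mathrm{diam}(T)\le2\bG/\mu$, and Lemmas~\ref{lem:self} and~\ref{lem:hull} give
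$$\omega(T)\le\frac{\kappa+1}{2}\cdot\frac{\bG}{\mu}\sqrt{2\log(Kb)}.$$
Let $X_\theta=\hL_0(\theta)-L_0(\theta)$. For $\theta,\theta'\in\Theta$,
$$X_\theta-X_{\theta'}=\int_0^1\ip{(\nabla\hL_0-\nabla L_0)(\theta'+u(\theta-\theta'))}{\theta-\theta'}\,du.$$
By Jensen's inequality and Assumption~\ref{as:noise}, $X$ satisfies the increment condition of (F3). For every $w\in\Delta_K^b$, the optimality of $\hw$ gives
$$L_0(\hth(\hw))-L_0(\hth(w))\le X_{\hth(w)}-X_{\hth(\hw)}.$$
Applying (F3) on $T$ with $u=t$ proves \eqref{eq:slow}. Under Assumption~\ref{as:learn}, \eqref{eq:EQ} and Lemma~\ref{lem:inner} give $\cE(\hth(w^*))\le\kappa R_n/\mu$.

If the gradients are bounded by $\ell_0$, take $\sigma=\ell_0$ and $v=2\ell_0$. The argument used $\bG$ only as a bound on $\max_k\|h_k\|$, so we may replace it by $2\ell_0$. Also, $\cE(\hth(w^*))\le\ell_0\|\xi_{w^*}\|/\mu$ by Lemma~\ref{lem:inner}. This proves \eqref{eq:slowlip}.
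\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fast}]
Let $\theta=\hth(\hw)$ and $\theta^\circ=\hth(w^*)$, so that $\hL_0(\theta)\le\hL_0(\theta^\circ)$. Expand both sides at $\theta^*$, using strong convexity on the left and smoothness on the right:
$$A(\theta)+\ip{\xi_0}{\theta-\theta^*}+\frac\mu2\|\theta-\theta^*\|^2\le A(\theta^\circ)+\ip{\xi_0}{\theta^\circ-\theta^*}+\frac{\ell_1}{2}\|\theta^\circ-\theta^*\|^2.$$
Both points lie in $T$, so the definition of $Z$ gives
$$\frac{Q(\theta)}4\le A(\theta)+\frac\mu4\|\theta-\theta^*\|^2\le A(\theta^\circ)+\Big(\frac{\ell_1}2+\frac\mu4\Big)\|\theta^\circ-\theta^*\|^2+2Z\le\kappa Q(\theta^\circ)+2Z.$$
By \eqref{eq:EQ} and Lemma~\ref{lem:inner},
\begin{equation}\label{eq:basic}
\cE(\theta)\le4\kappa^2R_n/\mu+8\kappa Z.
\end{equation}

Set $x=\bG/\tau$, $\lambda=\log(e+Kb)$ and $\Lambda=\log(e+K/x)$. Then
$$\psi_0(\bG)=\tau^2\min\{x^2,v^2/\sigma^2,x\sqrt\lambda\},\qquad\psi(\bG)=\tau^2\min\{x^2,v^2/\sigma^2,x\sqrt\lambda,K,x\sqrt\Lambda\}.$$
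Let $P$ be the first minimum when proving \eqref{eq:fast0} and the second when proving \eqref{eq:fast}. In the latter case, $\theta^*$ is interior, so $R_n=2bv^2t/n$. If $P=x^2$, then $\cE(\theta)\le\kappa\bG^2/\mu$ by \eqref{eq:EQ} and Lemma~\ref{lem:inner}, and we are done. Otherwise, by \eqref{eq:basic}, it suffices to show that
\begin{equation}\label{eq:goal}
Z\le C\kappa^2t\,\tau^2P/\mu
\end{equation}
with probability at least $1-2e^{-t}$. The entry that attains $P$ is not random, so only one of the following cases is needed.

\emph{Case $P=v^2/\sigma^2$.} We have $Z\le\|\xi_0\|^2/\mu$, and $\|\xi_0\|^2\le2tv^2/m$ with the required probability by (F4).

\emph{Case $P=x\sqrt\lambda$.} From $P\le x^2$ we get $x\ge\sqrt\lambda$, so $P\ge\lambda\ge1$. By Lemmas~\ref{lem:self} and~\ref{lem:hull}, Lemma~\ref{lem:peel} applies with $\alpha=\bG\sqrt{2\lambda}/\mu$ and $\gamma=\kappa\sqrt\lambda$. Here $\tau\alpha=\sqrt2\,\tau^2P/\mu$ and $\gamma^2\le\kappa^2P$, which gives \eqref{eq:goal}.

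The last two cases occur only for \eqref{eq:fast}, so the ball condition is available.

\emph{Case $P=K$.} Since $\log(Kb)\le K$, Lemmas~\ref{lem:self} and~\ref{lem:hull} allow $\alpha=0$ and $\gamma=2\kappa\sqrt K$ in Lemma~\ref{lem:peel}. This gives \eqref{eq:goal}.

\emph{Case $P=x\sqrt\Lambda$.} From $P\le\min\{x^2,K\}$ and $\Lambda\ge1$, we get $\sqrt\Lambda\le x\le K$ and $P\ge1$. Take $s=\lfloor x/\sqrt\Lambda\rfloor\in\{1,\dots,K\}$ and $\lambda_s=\log(2eK/s)$. As $s\ge x/(2\sqrt\Lambda)$,
$$\lambda_s\le\log(4e)+\tfrac12\log\Lambda+\log(K/x)\le4\Lambda,\qquad\text{and so}\qquad s\lambda_s\le4P.$$
The function $s\mapsto s\lambda_s$ increases on $[1,K]$, so $\log(Kb)\le\lambda_1\le s\lambda_s$. Lemmas~\ref{lem:self} and~\ref{lem:hull} therefore allow $\alpha=\bG\sqrt{2\lambda_s}/\mu$ and $\gamma=3\kappa\sqrt{s\lambda_s}$ in Lemma~\ref{lem:peel}. Here $\tau\alpha\le\sqrt8\,\tau^2P/\mu$ and $\gamma^2\le36\kappa^2P$, which gives \eqref{eq:goal}.
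\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:identical}]
Take $w^*$ uniform on $\cJ$. Then Assumption~\ref{as:learn} holds with $\beta=0$, so $R_n\le\zeta^2$. Assumption~\ref{as:center} holds by Appendix~\ref{sec:verify}. Define
$$H:=\sup_{w\in\Delta_K^b,\ \theta\in\Theta}|L_w(\theta)-L_0(\theta)|.$$
By the Cauchy--Schwarz inequality, $H\le\sqrt b\,G$.

Fix $w\in\Delta_K^b$, and let $\theta=\hth(w)$, $\rho=\|\theta-\theta^*\|$ and $\theta'=\theta^*+(\theta-\theta^*)/\kappa\in\Theta$. By \eqref{eq:vi}, $\ip{\nabla L_w(\theta^*)}{\theta-\theta^*}\le\zeta\rho-\mu\rho^2$. The convexity of $L_0$ and the smoothness of $L_w$ give
$$\frac{A(\theta)}{\kappa}\le L_0(\theta')-L_0(\theta^*)\le2H+L_w(\theta')-L_w(\theta^*)\le2H+\frac1\kappa\Big(\zeta\rho-\frac\mu2\rho^2\Big).$$
Using $\zeta\rho\le\zeta^2/\mu+\mu\rho^2/4$, we get $Q(\theta)\le8\kappa H+4\zeta^2/\mu$. Together with \eqref{eq:EQ} and \eqref{eq:fast0}, this gives
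$$\cE(\hth(\hw))\le C\kappa^3\big(\zeta^2/\mu+\min\{H,y\}\big),\qquad y:=t\,\psi_0(\bG)/\mu,$$
which implies \eqref{eq:cor1}.

Now assume the error bound condition. We have $\min F=L_0(\theta^*)$ and $L_w(\theta(w))\le L_w(\theta^*)$, so $F(w)-\min F\le2H$. Since $L_k=L_0$ for $k\in\cJ$, all $w$ and $\theta$ satisfy
$$|L_w(\theta)-L_0(\theta)|\le G\Big(\sum_{k\notin\cJ}w_k^2\Big)^{1/2}\le G\,\mathrm{Dist}(w,\cW^*)\le C_rG(2H)^{1/r}.$$
If $H>0$, taking the supremum gives $H^{1-1/r}\le2C_rG$, and thus $\min\{H,y\}\le H^{1-1/r}y^{1/r}\le2C_rGy^{1/r}$. The resulting bound is trivial if $H=0$. Finally, $y\le tv^2/(\mu m)$.
\end{proof}

\section{Proof of the Lower Bounds}\label{sec:lowerproof}
For $u\in\{\pm1\}^d$ and $0<\varepsilon\le\sigma/8$, let $P_u$ be the law of a vector $y\in\{\pm\sigma/2\}^d$ with independent coordinates and mean $\varepsilon u$. The vector $y-\varepsilon u$ has norm at most $\sigma\sqrt d$, and by Hoeffding's lemma it satisfies the exponential moment bound in Assumption~\ref{as:noise}. We use the following form of Assouad's lemma.

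\begin{lemma}\label{lem:assouad}
Suppose the data consist of at most $N$ independent draws from $P_u$, together with independent variables whose law does not depend on $u$. Let $\varepsilon\le\sigma/(8\sqrt N)$. For every estimator $\tilde\theta$, there is $u$ such that, with probability at least $1/4$, $u_j\tilde\theta_j\le0$ for at least $d/9$ indices $j$.
\end{lemma}
\begin{proof}
Let $p=\varepsilon/\sigma$. If $u$ and $u'$ differ in one coordinate, the Kullback--Leibler divergence between the laws of the data is at most $2Np\log\frac{1+2p}{1-2p}\le\frac{32}{3}Np^2\le\frac16$. By Pinsker's inequality, their total variation distance is below $1/3$. For uniformly random $u$, each event $\{u_j\tilde\theta_j\le0\}$ thus has probability at least $1/3$. So for some $u$, the fraction of such indices has mean at least $1/3$. This fraction is at most $1$, so it is at least $1/9$ with probability at least $(\frac13-\frac19)/(1-\frac19)=\frac14$.
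\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\textbf{Statement 1.} Take $l(\theta;y)=\frac\mu2\|\theta\|^2-\ip{y}{\theta}$ and $p_0=P_u$, with $d\le d_0:=v^2/\sigma^2$. Each $p_k$ will be $P_u$ or a point mass, and $\bar y_k$ denotes its mean. Assumptions~\ref{as:smooth} and~\ref{as:center} hold with $\kappa=1$. Assumption~\ref{as:learn} holds if $\bar y_{w^*}=\varepsilon u$ for some $w^*\in\Delta_K^b$, and Assumption~\ref{as:noise} holds if $\|\bar y_k-\varepsilon u\|\le\Gamma$ for all $k$. Since $\cE(\theta)=\frac\mu2\|\theta-\varepsilon u/\mu\|^2$, Lemma~\ref{lem:assouad} yields
\begin{equation}\label{eq:cube}
\cE(\tilde\theta)\ge\frac{d\varepsilon^2}{18\mu}
\end{equation}
with probability at least $1/4$, for some $u$. A sum of three terms is at most three times the largest, so it suffices to give one construction for each term.

\emph{(a) The term $v^2/(Kn)$.} Let $d=\lfloor d_0\rfloor$ and $p_k=P_u$ for all $k$. Take $N=2Kn$ and $\varepsilon=\sigma/(8\sqrt N)$ in \eqref{eq:cube}.

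\emph{(b) The term $\min\{\Gamma^2,bv^2/n\}$.} Let $d=\lfloor d_0\rfloor$. Give $\lceil1/b\rceil$ nodes the law $P_u$, with $w^*$ uniform on them, and give the others the point mass at $0$. Take $N=3n/b$ and $\varepsilon=\min\{\sigma/(8\sqrt N),\Gamma/\sqrt d\}$ in \eqref{eq:cube}.

\emph{(c) The term $\psi(\Gamma)$.} Let $s$ and $q$ be positive integers with
\begin{equation}\label{eq:feasible}
sq\le d_0\qquad\text{and}\qquad2^{q+1}\le K\min\{b,1/s\}.
\end{equation}
Set $d=sq$ and $\varepsilon=\min\{\sigma/(8\sqrt m),\Gamma/(2s\sqrt q)\}$, and split the coordinates into $s$ blocks of length $q$. For each block and each $u'\in\{\pm1\}^q$, consider the vector equal to $s\varepsilon u'$ on that block and $0$ elsewhere. Give the point mass at this vector to $\lceil1/(sb)\rceil$ nodes. This uses at most $2^q(s+1/b)\le K$ nodes, and the others receive the point mass at $0$.

For any $u$, let $w^*$ be uniform on the $s\lceil1/(sb)\rceil\ge1/b$ nodes whose pattern $u'$ agrees with $u$ on their block. Then $w^*\in\Delta_K^b$ and $\bar y_{w^*}=\varepsilon u$. All means have norm at most $\Gamma/2$, so Assumption~\ref{as:noise} holds. The training data do not depend on $u$, so we may take $N=m$. With $x:=\Gamma\sqrt m/\sigma$, \eqref{eq:cube} becomes
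$$\cE(\tilde\theta)\ge\frac{c\sigma^2}{\mu m}\min\{sq,x^2/s\}.$$

It remains to choose $s$ and $q$. Let $B=K\min\{b,1/x\}$ and $\Lambda=\log(e+B)$. Then $\psi(\Gamma)=\sigma^2P/m$ with $P=\min\{x^2,d_0,K,x\sqrt\Lambda\}$. Set
$$q_0=\max\{1,\lfloor\log_2B\rfloor-1\},\qquad q=\min\{q_0,\lfloor d_0\rfloor\},\qquad s=\max\Big\{1,\Big\lfloor\min\Big\{\frac{x}{\sqrt q},\frac{d_0}{q},\frac K4\Big\}\Big\rfloor\Big\}.$$
We first check \eqref{eq:feasible}. Clearly $sq\le d_0$. If $q=1$, the second condition follows from $Kb\ge4$ and $s\le K/4$. If $q\ge2$, then $2^{q+1}\le B\le K\min\{b,1/s\}$, because $s\le\max\{1,x\}$ and $b\le1$.

We next check that $\min\{sq,x^2/s\}\ge cP$. If $q=\lfloor d_0\rfloor$, then $sq\ge d_0/2\ge P/2$. Otherwise, $q=q_0\ge\Lambda/3$, and $sq\ge\frac12\min\{x\sqrt q,d_0,K/4\}\ge P/8$. If $s=1$, then $x^2/s\ge P$. If $s>1$, then $s\le x/\sqrt q$, so $x^2/s\ge sq$. This proves Statement 1.

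\textbf{Statement 2.} Let $d=\lfloor\log_2(Kb)\rfloor-1\ge\frac13\log_2(Kb)$, $\rho=\Gamma/(4\mu\sqrt d)$, $\Theta=[-\rho,\rho]^d$ and $\varepsilon=\sigma/(8\sqrt m)$. A data point is now $z=(a,y)$ with $a\in\{0,1\}$, and $l(\theta;z)=\frac{a\mu}{2}\|\theta\|^2-\ip{y}{\theta}$. At the center, $a=0$ and $y\sim P_u$, so $\theta^*=\rho u$. For each $u'\in\{\pm1\}^d$, give $\lceil1/b\rceil$ nodes the point mass at $(1,\mu\rho u')$. This uses at most $2^{d+1}/b\le K$ nodes, and the others receive the point mass at $(1,0)$.

If $w^*$ is uniform on the nodes with $u'=u$, then $\theta^*$ minimizes $L_{w^*}=\hL_{w^*}$. Assumption~\ref{as:noise} holds because $\sigma\sqrt d\le v$ and
$$\|\nabla L_k(\theta^*)-\nabla L_0(\theta^*)\|\le2\mu\rho\sqrt d+\varepsilon\sqrt d\le\Gamma/2+\Gamma/8.$$
Finally, $\cE(\theta)=\varepsilon\sum_j(\rho-u_j\theta_j)$, and each summand is nonnegative on $\Theta$. Lemma~\ref{lem:assouad} with $N=m$ gives $\cE(\tilde\theta)\ge\varepsilon\rho d/9=\sigma\Gamma\sqrt d/(288\mu\sqrt m)$.

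\textbf{Statement 3.} Construction (a) has $G=0$ and gives the first term. For the second, use the loss of Statement 1 with $d=1$,
$$\varepsilon^2=\min\Big\{\frac{\mu G_0}{2\sqrt K},\frac{\Gamma^2}{4},\frac{\sigma^2}{64m}\Big\}\qquad\text{and}\qquad\Theta=[-\varepsilon/\mu,\varepsilon/\mu].$$
Give $\lfloor K/2\rfloor$ nodes the law $P_{+1}$ and the others the law $P_{-1}$, and let $p_0=P_u$. For either value of $u$, at least $\lfloor K/2\rfloor\ge1/b$ nodes have $p_k=p_0$. The gradients of $L_k$ and $L_0$ differ by at most $2\varepsilon\le\Gamma$, and $G\le2\sqrt K\varepsilon^2/\mu\le G_0$. The law of the training data does not depend on $u$, so \eqref{eq:cube} holds with $N=m$ and gives the second term.
\end{proof}

\end{document}
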